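\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.7cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\KL}[2]{\mathrm{KL}(#1\,\|\,#2)}
\newcommand{\Mk}{\mathcal{M}_k}

\title{\Large\sc The entropy of optimal quantizations\\
under information-based divergences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\it Abstract}

\begin{center}
{\small\begin{minipage}{12.5cm}
An information-based divergence weighs the mutual information against a
complexity term. One may therefore simplify a finite covariable by merging its
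values so as to minimize its divergence to a class variable. We study how large
the entropy of the result can be when there are $k$ classes. For large $k$, we
construct a uniform covariable with $e^{(\kappa-o(1))k}$ values that every scale
invariant and monotone normalized divergence leaves unmerged. Here
$\kappa\approx0.5802$ is the maximum of $\E[\Pi\log(\Pi/\E\Pi)]$ over Poisson
variables $\Pi$. For the normalized entropy and information distances we prove a
matching upper bound, so that the worst-case entropy is $(\kappa+o(1))k$ nats.
For the same two distances without normalization it is $(2+o(1))\log k$ and
$(1+o(1))\log k$.
\end{minipage}}
\end{center}

\noindent{\it Keywords and phrases}. Information theory, entropy distance,
normalized mutual information, supervised quantization, strong data processing,
Poisson distribution.

\section{Introduction}

The mutual information between a class variable and a covariable never decreases
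when the covariable is refined. Used alone, it thus gives no reason to prefer a
simple covariable. The usual remedy is to divide it by an entropy. This leads to
the \emph{gain ratio} of \citet{Quinlan}, to the \emph{normalized entropy
distance} used for attribute selection by \citet{Mantaras}, and to the variants
of \emph{normalized mutual information} reviewed by \citet{Vinh}.

\citet{CDR} gave a common framework for the symmetric criteria of this kind. An
\emph{information-based divergence} is the difference $C-I$ between a complexity
term and the mutual information, and its normalized version is $1-I/C$. One of
their motivations is supervised quantization: a covariable $X$ that is too
complex for the class variable $Y$ should be replaced by a function $T$ of $X$,
chosen by means of the divergence. Their Section~4.1 treats the choice between
two equally informative covariables. It also points out that the choice between
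$X$ and $T$ is more delicate, because complexity and information then decrease
together. How much simplification the complexity term guarantees is not
determined there. This is the question studied here: if $Y$ has $k$ values, how
large can the entropy of an optimal $T$ be?

Related work has gone in three directions. The first concerns metric properties;
see \citet{Gragera} and \citet{Kjos} for sharp results on analogous distances
between sets. The second concerns many-valued attributes. \citet{Kononenko}
examined the bias of the gain ratio and of the normalized entropy distance, and
\citet{Elomaa} located the cut points of their optimal partitions. The third
concerns the information that survives compression, as in the information
bottleneck of \citet{Tishby} and its deterministic version
\citep{Strouse}. The closest result that we know is due to \citet{Bhatt}: a
fraction $\eta$ of the mutual information $I$ can be kept with roughly
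$(\log(k/I))^{\eta(k-1)}$ cells, and for $k=2$ a number of cells of order
$\log(1/I)$ may be necessary. These bounds diverge as $I\to0$, and they do not
concern the partition that a divergence selects. We know of no earlier
determination of the worst-case entropy of that partition.

Our main result is a lower bound for a whole class of criteria. For every large
$k$, there is a uniform covariable with $e^{(\kappa-o(1))k}$ values, where
$\kappa\approx0.5802$ and $e^\kappa\approx1.786$, which is its own unique
optimal quantization for \emph{all} normalized divergences with a homogeneous
and monotone complexity term. No choice of such a term can thus guarantee an
entropy below $(\kappa-o(1))k$, although the class variable has entropy at most
$\log k$. The constant is exact: we prove the upper bound
$\kappa k+O(\sqrt{k\log k})$ for the normalized entropy and information
distances and for normalization by a weighted arithmetic mean. By contrast, the
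corresponding non-normalized divergences guarantee an entropy of at most
$2\log k$, and we find the asymptotically best coefficient of $\log k$ for each
of them. Normalization therefore has an exponential cost in the worst case. For
the geometric normalization we obtain the order $k$ but not the constant, and
for the harmonic one we show that no bound exists.

Section~\ref{sec-def} sets up the problem and introduces $\kappa$.
Section~\ref{sec-norm} deals with normalized divergences: it gives the
construction, then the inequality behind the upper bounds, and then their
application to the examples. Section~\ref{sec-scale} treats non-normalized
divergences and shows that homogeneity cannot be dropped from the lower bound.

\section{Quantization by information-based divergences}\label{sec-def}

\subsection{Some notation}

Logarithms are natural. The covariable $X$ takes finitely many values, each with
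positive probability, and $Y$ takes its values in $\{1,\dots,k\}$, with
$k\ge2$. We write $H_X$, $H_{X|Y}$, $I_{X,Y}$ and $I_{X,Y|U}$ for entropy,
conditional entropy, mutual information and conditional mutual information. The
notation $X\sim T$ means that each variable is a function of the other. The
Kullback--Leibler divergence is denoted by $\KL{p}{q}$, and $u$ is the uniform
law on $\{1,\dots,k\}$. We let $W_x$ be the law of $Y$ given $X=x$, and put
$qW=\sum_xq(x)W_x$ for any law $q$ on the values of $X$. We recall that
\begin{equation}\label{eq-pinsker}
\tfrac12\|p-q\|_1^2\le\KL{p}{q}\le\sum_j\frac{(p(j)-q(j))^2}{q(j)} .
\end{equation}

\subsection{Definitions and examples}

Following \citet{CDR}, a complexity term is a symmetric quantity
$C_{X,Y}=f_C(H_{X|Y},H_{Y|X},I_{X,Y})$ such that $C_{X,Y}\ge I_{X,Y}$, with
equality exactly when $X\sim Y$. It defines the IB-divergence and the
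NIB-divergence
\[
\Delta_{X,Y}=C_{X,Y}-I_{X,Y},\qquad
\delta_{X,Y}=1-\frac{I_{X,Y}}{C_{X,Y}} .
\]
The joint entropy gives the entropy distance $D^E$ and its normalized version
$d^E$. The term $\max(H_X,H_Y)$ gives the information distance $D^I$ and its
normalized version $d^I$. The other main examples of that paper depend on a
weight $0\le\alpha<1$. With $H_-=\min(H_X,H_Y)$ and $H_+=\max(H_X,H_Y)$, they
are
\begin{align*}
C^{S,\alpha}&=\alpha H_-+(1-\alpha)H_+, &
C^{R,\alpha}&=\big(\alpha\sqrt{H_-}+(1-\alpha)\sqrt{H_+}\big)^2,\\
C^{P,\alpha}&=H_-^{\alpha}H_+^{1-\alpha}, &
C^{D,\alpha}&=\big(\alpha/H_-+(1-\alpha)/H_+\big)^{-1}.
\end{align*}
The associated divergences are $\Delta^{\bullet,\alpha}$ and
$\delta^{\bullet,\alpha}$, for $\bullet=S,R,P,D$. Each of these four terms can
be written as $C_{X,Y}=H_Y\,c(H_X/H_Y)$ with $c$ nondecreasing. For $t\ge1$,
\begin{equation}\label{eq-c}
c^{S}(t)=\alpha+(1-\alpha)t,\qquad
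c^{R}(t)=\big(\alpha+(1-\alpha)\sqrt t\big)^2,\qquad
c^{P}(t)=t^{1-\alpha},
\end{equation}
and these three functions are concave on $[1,\infty)$.

\begin{remark}\label{rem-conv}
For $\alpha>0$, the terms $C^{P,\alpha}$ and $C^{D,\alpha}$ vanish when $X$ is
constant. So a constant covariable always minimizes $\Delta^{P,\alpha}$ and
$\Delta^{D,\alpha}$, and we leave these two divergences aside. For normalized
divergences we set $\delta_{X,Y}=1$ whenever $I_{X,Y}=0<H_Y$. This agrees with
property \textbf{[P5]} of \citet{CDR}, by which independent variables are at
divergence~1. It replaces their convention for $0/0$ in the degenerate case just
described.
\end{remark}

The lower bound will use only the following two properties.
\begin{list}{}{}
\item \textbf{[Q1]} scale invariance:
$f_C(\lambda a,\lambda b,\lambda i)=\lambda f_C(a,b,i)$ for all $\lambda>0$.
\item \textbf{[Q2]} monotonicity: $f_C(a,b,i)<f_C(a',b',i)$ whenever $a<a'$,
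$b<b'$ and $i>0$.
\end{list}
All the examples above satisfy both, and so do their weighted arithmetic and
harmonic means.

\begin{definition}
A \emph{quantization} of $X$ is a variable $T=g(X)$, for an arbitrary map $g$.
Its \emph{cells} are the nonempty fibres of $g$, and quantizations with the same
cells are identified. It is \emph{optimal} for $\delta$ if it minimizes
$\delta_{T,Y}$ among the quantizations of $X$. We put
\[
\Mk(\delta)=\sup\{H_T:\ T\text{ is an optimal quantization of }X\},
\]
where the supremum also runs over all pairs $(X,Y)$ as above with $I_{X,Y}>0$.
The quantity $\Mk(\Delta)$ is defined in the same way.
\end{definition}

A quantization of $T$ is a quantization of $X$. To bound $\Mk$ from above, it is
thus enough to bound $H_X$ when $X$ itself is optimal. In all our lower bounds
$X$ is the unique optimum, so they do not depend on how ties are broken. Note
also that $D^I=\Delta^{S,0}$, $d^I=\delta^{S,0}$ and $D^E=2\Delta^{S,1/2}$.
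Finally $d^E=2\delta^{S,1/2}/(1+\delta^{S,1/2})$, so $d^E$ and $\delta^{S,1/2}$
have the same optimal quantizations.

\subsection{A Poisson constant}

For $v\ge0$ and $\mu>0$, let $\psi(v)=v\log v$ and
$\varphi_\mu(v)=v\log(v/\mu)-v+\mu$. Then
$0\le\varphi_\mu(v)\le(v-\mu)^2/\mu$. Let $\Pi_\mu$ be a Poisson variable with
mean $\mu$, and set
\[
\kappa(\mu)=\E\varphi_\mu(\Pi_\mu)=\E\psi(\Pi_\mu)-\psi(\mu)
=\mu\,\E\log\frac{\Pi_\mu+1}{\mu},
\qquad \kappa=\sup_{\mu>0}\kappa(\mu).
\]
The function $\kappa(\cdot)$ is continuous. By Jensen's inequality it is at most
$\mu\log(1+1/\mu)<1$, so it tends to $0$ at $0$. It tends to $1/2$ at infinity,
by the central limit theorem and the quadratic bound on $\varphi_\mu$. Since
$\kappa(1)>0.57$, the supremum is attained. Numerically, $\kappa\approx0.5802$,
at $\mu\approx1.34$; the proofs do not use these two values.

The Poisson law enters through the following extremal property.

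\begin{lemma}\label{lem-poisson}
Let $V\ge0$ take finitely many values and have mean $\mu>0$. If
$\E e^{-sV}\le\exp(\mu(e^{-s}-1))$ for all $s>0$, then
$\E\varphi_\mu(V)\le\kappa(\mu)$.
\end{lemma}

\begin{proof}
For $v\ge0$ we have the classical representation
\[
\psi(v)=\int_0^\infty\frac{e^{-sv}-1+v(1-e^{-s})}{s^2}\,ds .
\]
Indeed, both sides are continuous, vanish at $0$ and $1$, and have second
derivative $1/v$. The integrand is nonnegative for integer $v$. We may thus
exchange integral and expectation for $\Pi_\mu$, as well as for $V$. These two
variables have the same mean and $\E e^{-sV}\le\E e^{-s\Pi_\mu}$. Hence
$\E\psi(V)\le\E\psi(\Pi_\mu)$, and it remains to subtract $\psi(\mu)$.
\end{proof}

\section{Normalized divergences}\label{sec-norm}

\subsection{Around the lower bound}\label{sec-lower}

In this subsection we fix $\mu$ with $\kappa(\mu)=\kappa$ and put $n=\mu k$,
which need not be an integer. For probability vectors $p,q$ on $\{1,\dots,k\}$
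with $q>0$, let
\[
\ell_q(p)=n\sum_{j=1}^kp(j)\log\big(kq(j)\big).
\]
This is linear in $p$, and close to $n\KL{p}{u}$ when $q$ is close to $p$.

The conditional laws $W_x$ will resemble histograms of $k$ independent Poisson
counts. We need all of them to be at exactly the same divergence from $u$, since
otherwise it could pay to keep the most informative values of $X$ and merge the
others. We arrange this by replacing the counts with their expected order
statistics.

\begin{lemma}\label{lem-profile}
There is a random probability vector $w$ on $\{1,\dots,k\}$ such that:

$(i)$ $\KL{w}{u}$ is a nonrandom number $J$, and
$\kappa k-O(\sqrt k\log k)\le nJ\le\kappa k$;

$(ii)$ $\E\exp(\ell_q(w))\le1$ for every probability vector $q>0$.
\end{lemma}

\begin{proof}
Let $V_1,\dots,V_k$ be independent copies of $\Pi_\mu$, with order statistics
$V_{(1)}\le\dots\le V_{(k)}$. Put $v_i=\E V_{(i)}$, so that $\sum_iv_i=n$. Let
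$\sigma$ be an independent uniform permutation and set $w(j)=v_{\sigma(j)}/n$.

The vector $(V_{(\sigma(j))})_j$ has the law of $(V_j)_j$, and its conditional
mean given $\sigma$ is $nw$. By Jensen's inequality,
\[
\E\exp(\ell_q(w))\le\prod_j\E\,(kq(j))^{V_j}
=\exp\Big(\mu\sum_j(kq(j)-1)\Big)=1 ,
\]
which is $(ii)$.

Next, $nJ=\sum_i\psi(v_i)-k\psi(\mu)$ does not depend on $\sigma$, and
\[
\kappa k-nJ=\sum_i\E\big[\psi(V_{(i)})-\psi(v_i)\big]\ge0 .
\]
For an integer $z\ge0$ and a real $v\ge0$,
\[
\psi(z)-\psi(v)\le(1+\log k)|z-v|+\frac1k+(\psi(z)+1)\mathbf 1_{\{z>k\}} .
\]
This follows from $v\log(1/(kv))\le1/k$ if $z=0$, from the convexity of $\psi$
if $1\le z\le k$, and from $\psi\ge-1$ if $z>k$. Therefore
\[
\kappa k-nJ\le(1+\log k)\sum_i\E|V_{(i)}-v_i|+O(1).
\]
Let $(V'_i)$ be an independent copy of $(V_i)$. Let $Z_z$ and $Z'_z$ count the
terms larger than $z$ in the two samples. As both samples are sorted,
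$\sum_i|V_{(i)}-V'_{(i)}|=\sum_{z\ge0}|Z_z-Z'_z|$. The counts are binomial, so
\[
\sum_i\E|V_{(i)}-v_i|\le\sum_{z\ge0}\E|Z_z-Z'_z|
\le\sum_{z\ge0}\sqrt{2k\,\Prob(\Pi_\mu>z)}=O(\sqrt k).
\]
This proves $(i)$.
\end{proof}

We now sample from this law and discard a few vectors, as in the usual random
coding argument with expurgation. Set
\[
N=\big\lfloor\exp\big(\kappa k-8\mu\sqrt k\log^2k\big)\big\rfloor,
\qquad \rho=\frac{\log k}{\sqrt k}.
\]

\begin{lemma}\label{lem-code}
For $k$ large enough, there are probability vectors $W_1,\dots,W_N$ such that:

$(i)$ $\KL{W_x}{u}=J$ for all $x$;

$(ii)$ $\|W_x-W_{x'}\|_1>\rho$ for all $x\ne x'$;

$(iii)$ for every set $B\subset\{1,\dots,N\}$ of size $m\ge k^{12}$, the mean
$W_B=\frac1m\sum_{x\in B}W_x$ satisfies
\[
n\KL{W_B}{u}\le\log(N/m)+3k^{-4}.
\]
\end{lemma}

\begin{proof}
Let $\mathcal Q$ be the set of probability vectors proportional to a vector of
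positive integers with sum at most $k^7+k$. Then
$\log|\mathcal Q|=O(k\log k)$, and $|\log(kq(j))|\le7\log k$ for
$q\in\mathcal Q$. Given a probability vector $p$, let $\hat p\in\mathcal Q$ be
proportional to $(\lfloor k^7p(j)\rfloor+1)_j$. Since
$\hat p\ge p/(1+k^{-6})$,
\begin{equation}\label{eq-net}
\ell_{\hat p}(p)\ge n\KL{p}{u}-\mu k^{-5}.
\end{equation}
Draw $N'=\lceil(1+k^{-4})N\rceil$ independent copies $W_1,\dots,W_{N'}$ of the
vector $w$ of Lemma~\ref{lem-profile}. They all satisfy $(i)$.

Call $x$ \emph{bad} if $\|W_x-W_{x'}\|_1\le\rho$ for some $x'\ne x$. Condition
on $W_x=p$. By \eqref{eq-net}, the inequality $\|p-W_{x'}\|_1\le\rho$ implies
\[
\ell_{\hat p}(W_{x'})\ge nJ-\mu k^{-5}-7n\rho\log k .
\]
By Lemma~\ref{lem-profile} and Markov's inequality, $x$ is thus bad with
probability at most
\[
N'\exp\big(-nJ+\mu k^{-5}+7\mu\sqrt k\log^2k\big)
=\exp\big(-\mu\sqrt k\log^2k+O(\sqrt k\log k)\big)=o(k^{-4}).
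\]
So, with probability tending to $1$, at most $N'-N$ indices are bad.

Now fix $q\in\mathcal Q$ and an integer $m\in[k^{12},N]$, and put
\[
\zeta_x=\big(\ell_q(W_x)-\log(N'/m)+1\big)_+ .
\]
These variables are independent and lie in $[0,n\log k+1]$. Since
$z_+\le e^{z-1}$ for all real $z$, Lemma~\ref{lem-profile}$(ii)$ gives
$\E\zeta_x\le m/N'$. The multiplicative Chernoff bound yields
\[
\Prob\Big(\sum_{x\le N'}\zeta_x>(1+k^{-4})m\Big)
\le\exp\Big(-\frac{k^{-8}m}{3(n\log k+1)}\Big)\le e^{-k^2}
\]
for large $k$. There are $e^{O(k\log k)}$ pairs $(q,m)$. Hence, with probability
tending to $1$, we have $\sum_x\zeta_x\le(1+k^{-4})m$ for all of them.

Fix a realization with both properties. Keep $N$ indices that are not bad and
renumber them. Then $(ii)$ holds. Let $B$ be as in $(iii)$ and let
$q=\widehat{W_B}$. By linearity,
\[
\ell_q(W_B)\le\log(N'/m)-1+\frac1m\sum_{x\in B}\zeta_x\le\log(N'/m)+k^{-4}.
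\]
Now $(iii)$ follows from \eqref{eq-net} and $\log(N'/N)\le k^{-4}+1/N$.
\end{proof}

\begin{theorem}\label{thm-lower}
For every large enough $k$, there is a pair $(X,Y)$ with $I_{X,Y}>0$, where $Y$
has $k$ values and $X$ is uniform with
\[
H_X=\kappa k-O(\sqrt k\log^2k),
\]
such that every nonconstant quantization $T\not\sim X$ satisfies
\begin{equation}\label{eq-ratio}
\frac{I_{T,Y}}{H_T}<\frac{I_{X,Y}}{H_X}.
\end{equation}
For this pair, $X$ is the unique optimal quantization for every NIB-divergence
$\delta$ satisfying \textbf{[Q1]} and \textbf{[Q2]}. In particular,
$\Mk(\delta)\ge\kappa k-O(\sqrt k\log^2k)$ uniformly over these divergences.
\end{theorem}

\begin{proof}
Let $X$ be uniform on $\{1,\dots,N\}$ and let $Y$ have the conditional laws
$W_x$ of Lemma~\ref{lem-code}. Let $p$ be the law of $Y$, and put
$\xi=\KL{p}{u}$. Lemma~\ref{lem-code}$(iii)$ with $m=N$ gives $n\xi\le3k^{-4}$.
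By \eqref{eq-pinsker},
\begin{equation}\label{eq-unif}
kp(j)=1+O(k^{-3/2})\quad\text{uniformly in }j .
\end{equation}
For a nonempty set $B$, put $G(B)=\KL{W_B}{u}-\xi$. Summing over the cells $B$
of a quantization $T$, we have
\begin{equation}\label{eq-cells}
I_{T,Y}=\sum_B\frac{|B|}{N}G(B),\qquad
H_T=\sum_B\frac{|B|}{N}\log\frac{N}{|B|}.
\end{equation}
In particular $I_{X,Y}=J-\xi$. Let $\eta=I_{X,Y}/\log N$. By
Lemma~\ref{lem-profile}$(i)$ and the choice of $N$, for large $k$,
\begin{equation}\label{eq-eta}
1+k^{-1/2}\le n\eta\le2 .
\end{equation}
We claim that
\begin{equation}\label{eq-claim}
G(B)<\eta\log(N/m)\qquad\text{whenever }2\le m=|B|<N .
\end{equation}
There are three ranges of $m$ to consider, and $k$ is taken large in each.
\begin{itemize}
\item $2\le m<k^{12}$. By Lemma~\ref{lem-code}$(ii)$, at most one $W_x$ lies
within distance $\rho/2$ of $W_B$. So \eqref{eq-pinsker} gives
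\[
I_{X,Y}-G(B)=\frac1m\sum_{x\in B}\KL{W_x}{W_B}
\ge\frac{m-1}{m}\cdot\frac{\rho^2}{8}\ge\frac{\log^2k}{16k}.
\]
This exceeds $\eta\log m$, which is at most $24(\log k)/(\mu k)$ by
\eqref{eq-eta}. As $I_{X,Y}=\eta\log N$, we obtain \eqref{eq-claim}.

\item $k^{12}\le m\le(1-k^{-3})N$. Here $\log(N/m)\ge k^{-3}$. By
Lemma~\ref{lem-code}$(iii)$ and \eqref{eq-eta},
\[
nG(B)\le(1+3/k)\log(N/m)<n\eta\log(N/m).
\]

\item $m=(1-\theta)N$ with $0<\theta<k^{-3}$. We have
$W_B-p=\theta(W_B-W_{B^c})$, so $\|W_B-p\|_1\le2\theta$. By \eqref{eq-pinsker}
and \eqref{eq-unif},
\[
G(B)=\KL{W_B}{p}+\sum_j(W_B(j)-p(j))\log(kp(j))
\le8k\theta^2+O(k^{-3/2})\,\theta .
\]
Hence $nG(B)\le O(k^{-1/2})\,\theta<\theta\le\log(N/m)\le n\eta\log(N/m)$.
\end{itemize}
This proves \eqref{eq-claim}. For $m=1$, its two sides are equal. A nonconstant
$T\not\sim X$ has a cell of size at least $2$ and none of size $N$. So
\eqref{eq-cells} gives $I_{T,Y}<\eta H_T$, which is \eqref{eq-ratio}.

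Finally, let $\delta$ satisfy \textbf{[Q1]} and \textbf{[Q2]}, and let
$T\not\sim X$. If $I_{T,Y}=0$, then $\delta_{T,Y}=1>\delta_{X,Y}$. Otherwise,
\textbf{[Q1]} gives
\[
\frac1{1-\delta_{T,Y}}
=f_C\Big(\frac{H_T}{I_{T,Y}}-1,\ \frac{H_Y}{I_{T,Y}}-1,\ 1\Big),
\]
and the same formula holds for $X$. The first argument is strictly larger for
$T$ than for $X$ by \eqref{eq-ratio}. So is the second, since
$I_{T,Y}<\eta H_T<I_{X,Y}$. By \textbf{[Q2]}, $\delta_{T,Y}>\delta_{X,Y}$.
\end{proof}

\begin{remark}
The example does not rely on rare values or on a vanishing signal. The
covariable is uniform, the classes are almost balanced by \eqref{eq-unif}, and
$I_{X,Y}\to\kappa/\mu>0$. It also remains valid if only some mergings are
allowed, for instance those of adjacent values. The upper bounds below, on the
other hand, use arbitrary mergings.
\end{remark}

\subsection{Around the upper bound}\label{sec-upper}

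We now show that each nat spent on describing $X$ can capture a fraction of
about $1/(\kappa k)$ of the remaining information on $Y$. The infinitesimal form
of this statement is a lower bound on the strong data processing constant of
\citet{AG}.

\begin{lemma}\label{lem-sdpi}
Let $p$ be the law of $X$ and let $\beta>0$. Assume that
$\beta\KL{qW}{pW}\le\KL{q}{p}$ for every law $q$ on the values of $X$. Then
$\beta I_{X,Y}\le\kappa k$.
\end{lemma}

\begin{proof}
Discard the classes of probability zero. Put $V_j=\beta W_X(j)$ and
$\mu_j=\E V_j$, and write $\E_q$ for the expectation when $X$ has law $q$. Then
\[
\beta\KL{qW}{pW}=\sum_j\varphi_{\mu_j}(\E_qV_j),\qquad
\beta I_{X,Y}=\sum_j\E\varphi_{\mu_j}(V_j).
\]
All terms are nonnegative, so $\varphi_{\mu_j}(\E_qV_j)\le\KL{q}{p}$ for each
$j$ and $q$. By the Gibbs variational formula, for $s>0$,
\[
\log\E e^{-sV_j}=\max_q\big(-s\,\E_qV_j-\KL{q}{p}\big)
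\le\sup_{v\ge0}\big(-sv-\varphi_{\mu_j}(v)\big)=\mu_j(e^{-s}-1).
\]
Lemma~\ref{lem-poisson} gives $\E\varphi_{\mu_j}(V_j)\le\kappa$, and we sum
over $j$.
\end{proof}

\begin{proposition}\label{prop-ib}
For every $r>0$, there is a finite-valued variable $U$, independent of $Y$ given
$X$, such that
\[
I_{U,X}\le r\qquad\text{and}\qquad
I_{U,Y}\ge\big(1-e^{-r/(\kappa k)}\big)I_{X,Y}.
\]
\end{proposition}

\begin{proof}
Write $K=\kappa k$ and $I=I_{X,Y}$; we may assume $I>0$. Let $\mathcal A$ be the
set of pairs $(I_{U,X},I_{X,Y|U})$, for $U$ finite-valued and independent of $Y$
given $X$. Since $I_{X,Y|U}=I-I_{U,Y}$, we must show that $\mathcal A$ meets the
quadrant $\{(a,b):a\le r,\ b\le Ie^{-r/K}\}$.

We use the description of such sets due to \citet{WW}. A variable $U$ amounts to
a finite decomposition $p=\sum_i\lambda_ip_i$ of the law of $X$, with
$\lambda_i>0$. The associated pair is
$\sum_i\lambda_i(\KL{p_i}{p},I(p_i))$, where $I(p_i)$ is the mutual information
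of the channel $W$ with input law $p_i$. Thus $\mathcal A$ is the section at
$q=p$ of the convex hull of the compact set $\{(q,\KL{q}{p},I(q))\}$. It is
therefore compact and convex.

For $\beta>0$, put $L(\beta)=\min_{(a,b)\in\mathcal A}(a+\beta b)$, and consider
a minimizing decomposition. Let $q$ be a law on the support of some $p_i$. For
small $\varepsilon>0$ we can split $p_i=\varepsilon q+(1-\varepsilon)q'$, and
$\KL{q'W}{p_iW}\le\KL{q'}{p_i}=O(\varepsilon^2)$. By the chain rule, this
splitting changes $a+\beta b$ by
\[
\lambda_i\varepsilon\big(\KL{q}{p_i}-\beta\KL{qW}{p_iW}\big)+O(\varepsilon^2).
\]
The change is nonnegative, so Lemma~\ref{lem-sdpi} applies to each $p_i$. Hence
the minimizer has $b\le K/\beta$. It follows that
$L(\beta')\le L(\beta)+K(\beta'-\beta)/\beta$ for all $\beta'>\beta$. A constant
$U$ shows that $L(\beta)\le\beta I$. Summing the previous inequality over finer
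and finer subdivisions of $[K/I,\beta]$, we obtain
\[
L(\beta)\le
\begin{cases}
\beta I&\text{if }\beta I\le K,\\
K+K\log(\beta I/K)&\text{if }\beta I\ge K.
\end{cases}
\]
In both cases the right-hand side equals $\min_{s\ge0}(s+\beta Ie^{-s/K})$.
Therefore
\begin{equation}\label{eq-L}
L(\beta)\le r+\beta Ie^{-r/K}\qquad\text{for all }\beta>0 .
\end{equation}

If $\mathcal A$ missed the quadrant, strict separation would give
$\gamma_1,\gamma_2\ge0$ such that
$\gamma_1a+\gamma_2b>\gamma_1r+\gamma_2Ie^{-r/K}$ on $\mathcal A$. Both
coefficients are positive, because $\mathcal A$ contains $(0,I)$ and $(H_X,0)$.
This contradicts \eqref{eq-L} for $\beta=\gamma_2/\gamma_1$.
\end{proof}

To pass from $U$ to quantizations, we use the strong functional representation
lemma of \citet[Theorem~1]{LiElGamal}. For finite-valued $X$ and $U$, it
provides a finite-valued $Z$, independent of $X$, and a map $g$ such that
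$U=g(X,Z)$ and
\begin{equation}\label{eq-sfrl}
H_{U|Z}\le I_{U,X}+\log(I_{U,X}+1)+4 .
\end{equation}
They state it in bits, which implies the same inequality in nats.

\begin{corollary}\label{cor-mix}
For every $r>0$, there are finitely many quantizations $T_z$ of $X$ and
probability weights $\lambda_z$ such that
\[
\sum_z\lambda_zH_{T_z}\le r+\log(r+1)+4,\qquad
\sum_z\lambda_zI_{T_z,Y}\ge\big(1-e^{-r/(\kappa k)}\big)I_{X,Y}.
\]
\end{corollary}

\begin{proof}
Apply \eqref{eq-sfrl} to the variable of Proposition~\ref{prop-ib}, and take $Z$
independent of $(X,Y)$. This preserves the law of $(U,X,Y)$. Put $T_z=g(X,z)$
and $\lambda_z=\Prob(Z=z)$. The first sum is $H_{U|Z}$. The second is
$I_{U,Y|Z}=I_{(U,Z),Y}\ge I_{U,Y}$.
\end{proof}

\subsection{Application to the examples}

\begin{theorem}\label{thm-table}
Fix $0<\alpha<1$. As $k\to\infty$, the quantity $\Mk(\delta)$ is as follows.
\begin{center}
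\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|c|c|}
\hline
$\delta$ & $\Mk(\delta)$\\ \hline
$d^E$, $d^I$, $\delta^{S,\alpha}$ & $\kappa k+O(\sqrt k\log^2k)$\\ \hline
$\delta^{R,\alpha}$ & $\kappa k+o(k)$\\ \hline
$\delta^{P,\alpha}$ & between $\kappa k-o(k)$ and
$(1-e^{-1})^{-1/(1-\alpha)}\kappa k+O(\log k)$\\ \hline
$\delta^{D,\alpha}$ & $+\infty$ for every $k\ge2$\\ \hline
\end{tabular}
\end{center}
In the first row, the upper bound holds with the smaller error term
$O(\sqrt{k\log k})$.
\end{theorem}

\begin{proof}
The lower bounds in the first three rows come from Theorem~\ref{thm-lower}. For
the upper bounds we also allow $\alpha=0$, so that the case $S$ covers $d^I$ as
well as $d^E$. We may assume that $X$ is optimal and that $H_X\ge H_Y$, since
$H_Y\le\log k$. By optimality, every quantization $T$ satisfies
\[
\frac{I_{T,Y}}{I_{X,Y}}\;c\Big(\frac{H_X}{H_Y}\Big)
\le c\Big(\frac{H_T}{H_Y}\Big)\le c\Big(1+\frac{H_T}{H_Y}\Big).
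\]
We average this over the quantizations of Corollary~\ref{cor-mix}. As $c$ is
concave and nondecreasing on $[1,\infty)$, we get
\begin{equation}\label{eq-master}
\big(1-e^{-r/(\kappa k)}\big)\,c\Big(\frac{H_X}{H_Y}\Big)
\le c\Big(\frac{A}{H_Y}\Big),
\qquad A=r+\log(r+1)+4+\log k .
\end{equation}
We now use \eqref{eq-c} and the inequality $(1-e^{-s})^{-1}\le1+1/s$ for $s>0$.
\begin{itemize}
\item Complexity term $C^{S,\alpha}$. From \eqref{eq-master},
\[
H_X\le\Big(1+\frac{\kappa k}{r}\Big)\Big(A+\frac{\alpha}{1-\alpha}\log k\Big).
\]
For $r=\sqrt{k\log k}$, this is $\kappa k+O(\sqrt{k\log k})$.

\item Complexity term $C^{R,\alpha}$. Similarly,
\[
H_X\le\Big(1+\frac{\kappa k}{r}\Big)
\Big(\sqrt A+\frac{\alpha}{1-\alpha}\sqrt{\log k}\Big)^2,
\]
which is $\kappa k+o(k)$ for the same $r$.

\item Complexity term $C^{P,\alpha}$. Here \eqref{eq-master} reads
$(1-e^{-r/(\kappa k)})H_X^{1-\alpha}\le A^{1-\alpha}$, and we take
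$r=\kappa k$.
\end{itemize}

It remains to treat $\delta^{D,\alpha}$ with $\alpha>0$. Let $X$ be uniform on
$\{1,\dots,m\}$ for an arbitrary $m\ge2$. Let $Y$ be binary, with
$\Prob(Y=1\mid X)=\varepsilon X$. As $\varepsilon\to0$, we have $H_Y\to0$ and,
for each quantization $T$,
\[
I_{T,Y}=\varepsilon F(T)+O(\varepsilon^2),\qquad
F(T)=\E\psi(\E[X\mid T])-\psi(\E X).
\]
If $T$ is not constant, then $H_T>H_Y$ for small $\varepsilon$, so
\[
\frac{H_Y}{\varepsilon}\big(1-\delta^{D,\alpha}_{T,Y}\big)
=\frac{I_{T,Y}}{\varepsilon}\Big(\alpha+(1-\alpha)\frac{H_Y}{H_T}\Big)
\longrightarrow\alpha F(T).
\]
By strict convexity of $\psi$, $F(T)<F(X)$ unless $T\sim X$. There are finitely
many quantizations, and the constant one has divergence~1. So $X$ is the unique
optimum for small $\varepsilon$, and $\Mk(\delta^{D,\alpha})\ge\log m$.
\end{proof}

Theorems~\ref{thm-lower} and~\ref{thm-table} together determine the best
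guarantee available in the class.

\begin{corollary}
The infimum of $\Mk(\delta)$ over all NIB-divergences satisfying \textbf{[Q1]}
and \textbf{[Q2]} is $\kappa k+O(\sqrt k\log^2k)$. Both $d^E$ and $d^I$ attain
it up to this error term.
\end{corollary}

\begin{remark}
The first row of the table also holds when one maximizes the gain ratio
$I_{T,Y}/H_T$ over nonconstant quantizations. The lower bound is
\eqref{eq-ratio}. If $X$ is optimal, Corollary~\ref{cor-mix} gives
$(1-e^{-r/(\kappa k)})H_X\le A$, and we conclude as for $C^{S,\alpha}$.
\end{remark}

\begin{remark}
The classical comparison of the strong data processing constant with the squared
maximal correlation \citep{AG}, combined with the $\chi^2$ bound on mutual
information, gives Lemma~\ref{lem-sdpi} with $k-1$ in place of $\kappa k$. The
constant $\kappa$ cannot be lowered in Lemma~\ref{lem-sdpi} or in
Proposition~\ref{prop-ib}: a smaller one would carry over to the upper bound for
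$d^E$ and contradict Theorem~\ref{thm-lower}.
\end{remark}

\section{Divergences that depend on the scale}\label{sec-scale}

\subsection{Non-normalized divergences}

Without normalization, a much simpler competitor suffices. It is a variant, with
entropy in place of the number of cells, of the sorting argument of
\citet[Proposition~1]{Bhatt}.

\begin{lemma}\label{lem-greedy}
For $0<b\le H_X$, there is a quantization $T$ with $H_T\le b+1$ and
$I_{T,Y}\ge bI_{X,Y}/H_X$.
\end{lemma}

\begin{proof}
Let $p$ be the law of $X$. Put $h_x=-p(x)\log p(x)\in(0,1/e]$ and
$i_x=p(x)\KL{W_x}{pW}$, so that $\sum_xh_x=H_X$ and $\sum_xi_x=I_{X,Y}$. Sort
the values by decreasing $i_x/h_x$, and take the shortest initial segment on
which $\sum h_x\ge b$. On this segment, $\sum h_x\le b+1/e$ and
$\sum i_x\ge bI_{X,Y}/H_X$. Keep its values separate and merge all the others.
The merged cell adds at most $1/e$ to the entropy and a nonnegative amount to
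the information.
\end{proof}

\begin{proposition}\label{prop-unnorm}
Fix $0\le\alpha<1$ and $\bullet\in\{S,R\}$, and let $c$ be the function
associated with $C^{\bullet,\alpha}$. Let $\tau$ be the largest $t\ge1$ such
that
\begin{equation}\label{eq-tau}
c(t)\le1+c(0)\qquad\text{and}\qquad c(t)\le2-1/t .
\end{equation}
Then $\Mk(\Delta^{\bullet,\alpha})\le2\log k$ for all $k$, and
$\Mk(\Delta^{\bullet,\alpha})=(\tau+o(1))\log k$ as $k\to\infty$. In
particular:
\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|c|c|c|c|c|}
\hline
divergence & $D^I$ & $D^E$ & $\Delta^{S,\alpha}$ & $\Delta^{R,1/2}$\\ \hline
$\tau$ & $1$ & $2$ & $\min\big(2,\frac1{1-\alpha}\big)$ & $6-2\sqrt5$\\ \hline
\end{tabular}
\end{center}
\end{proposition}

\begin{proof}
We have $c^S(0)=1-\alpha$ and $c^R(0)=(1-\alpha)^2$. In both cases
$c(2)\ge1+c(0)$ and $c$ is strictly increasing on $[1,\infty)$. So the first
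condition in \eqref{eq-tau} implies $t\le2$. For $t>1$, the second condition
reads $t(c(t)-1)/(t-1)\le1$. The left-hand side equals
\[
(1-\alpha)t\quad\text{for }S,\qquad
(1-\alpha)^2t+\frac{2\alpha(1-\alpha)t}{1+\sqrt t}\quad\text{for }R .
\]
Both expressions increase strictly from the value $1-\alpha$ at $t=1$. Hence
$\tau=1$ if $\alpha=0$. If $\alpha>0$, then $\tau>1$ and both inequalities in
\eqref{eq-tau} are strict for $1<t<\tau$. The values in the table follow by
solving \eqref{eq-tau}.

\emph{Upper bound.} Assume that $X$ is optimal and that $t=H_X/H_Y>1$. Compare
$X$ first with a constant, and then with the quantization of
Lemma~\ref{lem-greedy} for $b=H_Y$, whose complexity term is at most $H_Y+1$.
Since $I_{X,Y}\le H_Y$, we obtain
\[
c(t)\le1+c(0),\qquad c(t)\le2-\frac1t+\frac1{H_Y}.
\]
The first inequality gives $H_X\le2H_Y\le2\log k$. Let $\varepsilon>0$. By
compactness, there is $h_0$ such that the two inequalities force
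$t\le\tau+\varepsilon$ when $H_Y\ge h_0$. Thus
$H_X\le\max(2h_0,(\tau+\varepsilon)\log k)$.

\emph{Lower bound.} If $\alpha=0$, take $X=Y$ uniform. Otherwise, fix positive
integers $a,b$ with $1<a/b<\tau$, and let $m=\lfloor(k/a)^{1/b}\rfloor$. Let
$X=(X_i)_{i\in\mathbb Z/a\mathbb Z}$ be uniform on $\{1,\dots,m\}^a$. Let $B$ be
an independent uniform cyclic interval of length $b$ in $\mathbb Z/a\mathbb Z$,
and put $Y=(B,X_B)$. Then $Y$ has $am^b\le k$ values, and
\[
H_X=a\log m=\big(a/b+o(1)\big)\log k,\qquad H_Y=b\log m+\log a .
\]
Each coordinate lies in $b$ of the $a$ intervals. By Shearer's inequality
\citep{Shearer}, the entropies of the $a$ corresponding subvectors therefore sum
to at least $b$ times the entropy of the whole vector. Applying this
conditionally on a quantization $T$, we get
\[
I_{X,Y}-I_{T,Y}=H_{X_B|T,B}\ge\frac ba\,H_{X|T}=\frac ba(H_X-H_T).
\]
With $\Phi(s)=c(s)-bs/a$ and $t=H_X/H_Y$, it follows that
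\[
\Delta^{\bullet,\alpha}_{T,Y}-\Delta^{\bullet,\alpha}_{X,Y}
\ge H_Y\big(\Phi(H_T/H_Y)-\Phi(t)\big).
\]
The strict form of \eqref{eq-tau} at $a/b$ says that
$\Phi(a/b)<\min(\Phi(0),\Phi(1))$. As $t\to a/b$, we have $t>1$ and
$\Phi(t)<\min(\Phi(0),\Phi(1))$ for large $k$. The function $\Phi$ is concave on
$[0,1]$ and on $[1,t]$, so $\Phi>\Phi(t)$ on $[0,t)$. Hence $X$ is the unique
optimum. We conclude by letting $a/b$ tend to $\tau$.
\end{proof}

\subsection{Around the property \textbf{[Q1]}}

The last example shows that Theorem~\ref{thm-lower} fails without scale
invariance, even for NIB-divergences that satisfy the triangular inequality.

\begin{proposition}
Let $d^*$ be the NIB-divergence with complexity term
$C_{X,Y}=\max(H_X,H_Y)\exp(D^E_{X,Y})$. Then $d^*$ satisfies \textbf{[Q2]} and
the triangular inequality, and
\[
\Mk(d^*)\le2\log k+2+\log\max(2,\log k).
\]
\end{proposition}

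\begin{proof}
Here $f_C(a,b,i)=(\max(a,b)+i)e^{a+b}$, which defines a complexity term
satisfying \textbf{[Q2]}. We have $1-d^*=st$, where $s=1-d^I$ and
$t=\exp(-D^E)$ lie in $[0,1]$. Let the indices $0,1,2$ refer to the pairs
$(X,Y)$, $(X,Z)$ and $(Z,Y)$. Both $d^I$ and $D^E$ satisfy the triangular
inequality \citep[see][Section~3.3]{CDR}, so $s_0\ge s_1+s_2-1$ and
$t_0\ge t_1t_2$. Therefore
\[
d^*_1+d^*_2-d^*_0
\ge1-t_1t_2-s_1t_1(1-t_2)-s_2t_2(1-t_1)\ge(1-t_1)(1-t_2)\ge0 .
\]

Now assume that $X$ is optimal and that $H_X\ge\max(1,H_Y)$. Let $T$ be given by
Lemma~\ref{lem-greedy} with $b=1$. Since $D^E_{T,Y}\le2+H_Y$ and
$D^E_{X,Y}\ge H_X-H_Y$,
\[
\frac{I_{X,Y}}{H_X}\cdot\frac{e^{-2-H_Y}}{\max(2,H_Y)}
\le1-d^*_{T,Y}\le1-d^*_{X,Y}\le\frac{I_{X,Y}}{H_X}\,e^{H_Y-H_X}.
\]
Hence $H_X\le2H_Y+2+\log\max(2,H_Y)$, and the bound follows from
$H_Y\le\log k$.
\end{proof}

\begin{thebibliography}{99}

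\bibitem[Ahlswede and G\'acs(1976)]{AG}
R.~Ahlswede and P.~G\'acs.
Spreading of sets in product spaces and hypercontraction of the Markov operator.
\emph{Annals of Probability}, 4:925--939, 1976.

\bibitem[Bhatt et~al.(2021)]{Bhatt}
A.~Bhatt, B.~Nazer, O.~Ordentlich and Y.~Polyanskiy.
Information-distilling quantizers.
\emph{IEEE Transactions on Information Theory}, 67, 2021. arXiv:1812.03031.

\bibitem[Chung et~al.(1986)]{Shearer}
F.~R.~K. Chung, R.~L. Graham, P.~Frankl and J.~B. Shearer.
Some intersection theorems for ordered sets and graphs.
\emph{Journal of Combinatorial Theory, Series A}, 43:23--37, 1986.

\bibitem[Coeurjolly et~al.(2006)]{CDR}
J.-F. Coeurjolly, R.~Drouilhet and J.-F. Robineau.
Normalized information-based divergences. arXiv:math/0604246, 2006.

\bibitem[Elomaa and Rousu(1999)]{Elomaa}
T.~Elomaa and J.~Rousu.
General and efficient multisplitting of numerical attributes.
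\emph{Machine Learning}, 36:201--244, 1999.

\bibitem[Gragera and Suppakitpaisarn(2018)]{Gragera}
A.~Gragera and V.~Suppakitpaisarn.
Relaxed triangle inequality ratio of the S{\o}rensen--Dice and Tversky indexes.
\emph{Theoretical Computer Science}, 718:37--45, 2018.

\bibitem[Kjos-Hanssen(2021)]{Kjos}
B.~Kjos-Hanssen.
Interpolating between the Jaccard distance and an analogue of the normalized
information distance. arXiv:2111.02498, 2021.

\bibitem[Kononenko(1995)]{Kononenko}
I.~Kononenko.
On biases in estimating multi-valued attributes.
In \emph{International Joint Conference on Artificial Intelligence}, 1995.

\bibitem[Li and El~Gamal(2018)]{LiElGamal}
C.~T. Li and A.~El~Gamal.
Strong functional representation lemma and applications to coding theorems.
\emph{IEEE Transactions on Information Theory}, 64, 2018. arXiv:1701.02827.

\bibitem[L\'opez de M\'antaras(1991)]{Mantaras}
R.~L\'opez de M\'antaras.
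A distance-based attribute selection measure for decision tree induction.
\emph{Machine Learning}, 6:81--92, 1991.

\bibitem[Quinlan(1986)]{Quinlan}
J.~R. Quinlan.
Induction of decision trees.
\emph{Machine Learning}, 1:81--106, 1986.

\bibitem[Strouse and Schwab(2017)]{Strouse}
D.~J. Strouse and D.~J. Schwab.
The deterministic information bottleneck.
\emph{Neural Computation}, 29, 2017. arXiv:1604.00268.

\bibitem[Tishby et~al.(1999)]{Tishby}
N.~Tishby, F.~C. Pereira and W.~Bialek.
The information bottleneck method.
In \emph{37th Allerton Conference on Communication, Control, and Computing},
1999.

\bibitem[Vinh et~al.(2010)]{Vinh}
N.~X. Vinh, J.~Epps and J.~Bailey.
Information theoretic measures for clusterings comparison: variants, properties,
normalization and correction for chance.
\emph{Journal of Machine Learning Research}, 11:2837--2854, 2010.

\bibitem[Witsenhausen and Wyner(1975)]{WW}
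H.~S. Witsenhausen and A.~D. Wyner.
A conditional entropy bound for a pair of discrete random variables.
\emph{IEEE Transactions on Information Theory}, 21:493--501, 1975.

\end{thebibliography}

\end{document}
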